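# Entropy Regularized LPBoost with a Moving Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy Regularized LPBoost trades the maximum edge off against $1/\eta$ times the relative entropy to the *initial* distribution. For $\eta\ge\max(\frac2\epsilon\ln\frac N\nu,\frac12)$ it reaches accuracy $\epsilon$ in $O(\eta/\epsilon)$ iterations. We ask what happens when the relative entropy is measured to the *current* distribution, as it is in AdaBoost. We prove that the resulting algorithm has a logarithmic iteration bound for every fixed $\eta$, and we determine the leading constant exactly. This constant is exponential in $\eta/\epsilon$, and its exponent is already attained on a number of examples that is polynomial in $\eta$. In particular, at $\eta=\frac2\epsilon\ln\frac N\nu$ the change raises the worst-case number of iterations from $O(\frac1{\epsilon^2}\ln\frac N\nu)$ to $(N/\nu)^{\Theta(1/\epsilon^2)}$.

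## 1 Introduction

A boosting algorithm repeatedly hands a distribution on $N$ training examples to an oracle and receives a hypothesis whose edge is at least some guarantee $g$. Its goal is a convex combination of the hypotheses with soft margin at least $g-\epsilon$. LPBoost [4] picks a distribution that minimizes the largest edge of the hypotheses received so far, and it can need $\Omega(N)$ iterations [14]. The usual remedy is to keep the distribution close, in relative entropy, to a reference distribution. We call that distribution the *anchor*.

Two anchors are in common use. AdaBoost and its margin-maximizing variants are anchored at the current distribution [8, 13]. TotalBoost and SoftBoost are anchored at the initial one [16, 14]. For the latter algorithms the choice is immaterial: they project onto a shrinking sequence of convex sets, and the Pythagorean inequality gives the same bound for either anchor.

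Warmuth, Glocer and Vishwanathan [15] replaced the projection by a trade-off. Their Entropy Regularized LPBoost minimizes the maximum edge plus $1/\eta$ times the relative entropy to the initial distribution, with all weights capped at $1/\nu$. A fixed anchor biases the solution, so they take $\eta=\frac2\epsilon\ln\frac N\nu$. Anchoring at the current distribution would remove the bias and leave each update just as easy to compute. Is the choice of anchor still immaterial?

We show that moving the anchor exponentiates the iteration bound. Let $\Delta_2(\gamma,g)$ be the relative entropy between $\pm1$-valued variables with means $\gamma$ and $g$, and put
$$I=\int_{-1}^{g-\epsilon}\frac{d\gamma}{\Delta_2(\gamma,g)},\qquad\text{so that}\qquad I\le\frac2\epsilon\quad\text{and}\quad I\sim\frac{2(1-g^2)}{\epsilon}\ \text{ as }\epsilon\to0. \tag{1}$$
For each fixed $\eta$, the worst-case number of iterations with a moving anchor is $(K+o(1))\ln\frac N\nu$, where $K$ is given explicitly in (5) and satisfies $\ln K\sim\eta I$ as $\epsilon\to0$ (Theorems 1 and 2). Thus the algorithm converges without any tuning, but the accuracy it can guarantee improves only like $\eta/\ln t$. For large $\eta$, polynomially many examples in $\eta$ suffice to force almost $e^{\eta I}$ iterations (Theorem 3). At the value of $\eta$ used in [15], the worst case is therefore
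$$(N/\nu)^{2I/\epsilon+o(1)},\qquad\text{where }2I/\epsilon\sim4(1-g^2)/\epsilon^2 .$$

In optimization terms, the algorithm is the entropic version of the proximal cutting plane method [2]. Bundle methods add a descent test that decides when the anchor may move, and their polynomial bounds rely on that test [9, 5]. The Frank–Wolfe analysis of Entropy Regularized LPBoost [10] relies on a fixed anchor. When the anchor always moves, the regret analysis of multiplicative weights and mirror descent [6, 1] bounds the gap after $t$ iterations by $\frac1{\eta t}\ln\frac N\nu+\frac\eta2$. This says nothing once $\eta\ge2\epsilon$, and we know of no earlier bound that is logarithmic in $N$ for arbitrary $\eta$ and $\epsilon$. The closest lower bounds are the linear one for LPBoost [14] and the classical exponential one for Kelley's method [11, Sect. 3.3]. Both concern unregularized updates.

**Outline:** Section 2 fixes the setting. Section 3 states the algorithm and gives a small example on which it is slow. The iteration bound is proved in Section 4 and matched in Section 5. Section 6 reduces the number of examples in the lower bound, and Section 7 concludes.

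## 2 The Boosting Setting and Entropy Regularized LPBoost

We use the setting of [15]. A hypothesis $h$ with range $[-1,1]$ is identified with the vector $\mathbf u\in[-1,1]^N$ given by $u_i=y_ih(x_i)$. Its *edge* on a distribution $\mathbf d$ is $\mathbf u\cdot\mathbf d$. For $\nu\in[1,N]$, let $\mathcal D$ be the set of distributions with all weights at most $1/\nu$. Let $\mathbf d^0$ be uniform and let $\Delta(\mathbf d,\mathbf d')=\sum_id_i\ln(d_i/d_i')$. On $\mathcal D$ we have
$$\Delta(\mathbf d,\mathbf d^0)\le L:=\ln\frac N\nu .$$
Exponentials, logarithms and juxtaposed products of vectors are taken componentwise.

Given $\mathbf u^1,\dots,\mathbf u^t$, put
$$f_t(\mathbf d)=\max_{q\le t}\mathbf u^q\cdot\mathbf d,\qquad P^t_{\rm LP}=\min_{\mathbf d\in\mathcal D}f_t(\mathbf d).$$
By linear programming duality, $P^t_{\rm LP}$ is the best soft margin of a convex combination of these hypotheses. It is nondecreasing in $t$.

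**Assumption on the weak learner:** In iteration $t$ the oracle receives $\mathbf d^{t-1}$ and may return any $\mathbf u^t\in[-1,1]^N$ with $\mathbf u^t\cdot\mathbf d^{t-1}\ge g$. Throughout, $-1<g<1$ and $0<\epsilon<1+g$.

Entropy Regularized LPBoost lets $\mathbf d^t$ minimize $f_t(\mathbf d)+\frac1\eta\Delta(\mathbf d,\mathbf d^0)$ over $\mathcal D$. If $\eta\ge\max(2L/\epsilon,1/2)$, it reaches $P^t_{\rm LP}\ge g-\epsilon$ within $16\eta/\epsilon$ iterations [15, Lemma 1 and inequality (7)].

## 3 The Proximal LPBoost Algorithm

The only change we make to the update is in the second argument of the relative entropy.

> **Algorithm 1.** Proximal LPBoost
>
> 1. **Input:** $N$ examples and parameters $\eta>0$, $\nu\in[1,N]$.
> 2. **Initialize:** $\mathbf d^0$ is uniform.
> 3. **Do for** $t=1,\dots,T$: obtain $\mathbf u^t$ from the oracle on input $\mathbf d^{t-1}$, and set
> $$\mathbf d^t=\operatorname*{argmin}_{\mathbf d\in\mathcal D}\ f_t(\mathbf d)+\tfrac1\eta\Delta(\mathbf d,\mathbf d^{t-1}).$$
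> 4. **Output:** a convex combination of the hypotheses with soft margin $P^T_{\rm LP}$.

Each $\mathbf d^t$ is unique and strictly positive. Let $T^*=T^*(N,\nu,\eta,g,\epsilon)$ be the largest $T$ for which some oracle with guarantee $g$ leaves $P^T_{\rm LP}<g-\epsilon$. This quantity does not depend on a stopping rule.

We need two standard facts about the update. The first is the three-point inequality of [3]. The second lets us verify a proposed run.

**Lemma 1.** *(a) For all $\mathbf d\in\mathcal D$,*
$$\eta f_t(\mathbf d^t)+\Delta(\mathbf d^t,\mathbf d^{t-1})\le\eta f_t(\mathbf d)+\Delta(\mathbf d,\mathbf d^{t-1})-\Delta(\mathbf d,\mathbf d^t).$$
*(b) Let $\mathbf v$ be a convex combination of $\mathbf u^1,\dots,\mathbf u^t$ and let $\mathbf d\propto\mathbf d^{t-1}e^{-\eta\mathbf v}$. If $\mathbf d\in\mathcal D$ and $\mathbf v\cdot\mathbf d=f_t(\mathbf d)$, then $\mathbf d^t=\mathbf d$.*

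*Proof.* (a) Optimality gives $\eta f_t(\mathbf d^t)\le\eta f_t(\mathbf d)+\ln(\mathbf d^t/\mathbf d^{t-1})\cdot(\mathbf d-\mathbf d^t)$. The last term equals $\Delta(\mathbf d,\mathbf d^{t-1})-\Delta(\mathbf d,\mathbf d^t)-\Delta(\mathbf d^t,\mathbf d^{t-1})$.

(b) Replacing $f_t$ by the edge of $\mathbf v$ gives a lower bound on the objective. This lower bound is minimized at $\mathbf d$ and equals the objective there. □

Part (b) shows the source of the trouble. The weights are exponential in a sum over all past iterations, so small differences between examples are amplified without limit. This makes the algorithm slow even when the oracle returns a hypothesis of maximum edge. The following example is in the spirit of the one for LPBoost in [14].

**Proposition 1.** *Let $\nu=1$, $N=10n$ and $\eta\ge6\ln N$. There is a class containing a hypothesis of margin $1/2$ on which Proximal LPBoost with the maximum edge oracle has $P^n_{\rm LP}<0$.*

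*Proof.* Take examples $1,\dots,n$ and a block of $9n$ identical examples with index $0$. Put $\gamma_i=-1+\frac6\eta\ln i$. Since $\eta>6(1+\ln n)$, the numbers $i\gamma_i$, $1\le i\le n$, are negative and decreasing. The class consists of $\frac12\mathbf 1$ and the vectors $\mathbf u^1,\dots,\mathbf u^n$ with
$$u^t_i=0\ \ (i<t-1),\qquad u^t_{t-1}=1,\qquad u^t_i=\gamma_i\ \ (i\ge t).$$
Let $\mathbf d^t\propto\exp(-\eta\sum_{q\le t}\mathbf u^q)$. We check that this is the run of the algorithm.

For $t\ge1$, the sum in the exponent is $1$ at index $0$, is $1+i\gamma_i$ for $0<i<t$, and is $t\gamma_i$ for $i\ge t$. Relative to example $t$, the earlier examples therefore have total weight at most $Ne^{-\eta}$. The later ones have total weight at most $\sum_{l\ge1}(1+l/t)^{-6t}\le\sum_{l\ge1}(1+l)^{-6}<0.02$. So $\mathbf d^t$ puts mass at least $0.9$ on index $t$, which is also true for $t=0$. For $t<n$ the edge of $\mathbf u^{t+1}$ is then at least $0.8$, and all other edges are at most $0.5$. Hence the oracle returns $\mathbf u^{t+1}$.

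For $q<t$, the vector $\mathbf u^t-\mathbf u^q$ is $-1$ at index $q-1$, at least $1$ at index $t-1$, and nonnegative elsewhere. Under $\mathbf d^t$, index $t-1$ has at least the mass of index $q-1$. (For $q=1$ this uses $9ne^{-\eta}\le1$.) So Lemma 1(b) applies with $\mathbf v=\mathbf u^t$. Finally, all $n$ hypotheses equal $\gamma_n<0$ on example $n$. □

## 4 Iteration Bound for Proximal LPBoost

The bound of [15] comes from a quadratic recurrence for the gap. We obtain a recurrence of the same kind in which iteration $t$ makes only a $1/t$ fraction of the progress.

Write
$$\kappa(\gamma)=\Delta_2(\gamma,g)=\frac{1+\gamma}2\ln\frac{1+\gamma}{1+g}+\frac{1-\gamma}2\ln\frac{1-\gamma}{1-g}\qquad(-1\le\gamma\le g),$$
and put $\kappa(\gamma)=0$ for $\gamma>g$. This function is convex and nonincreasing. For $\gamma<g$ its derivative is $\operatorname{artanh}\gamma-\operatorname{artanh}g$, and Pinsker's inequality gives $\kappa(\gamma)\ge(g-\gamma)^2/2$. The function
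$$F(\gamma)=\gamma+\frac{\kappa(\gamma)}\eta\qquad\text{is minimized at}\qquad\gamma_*=\tanh(\operatorname{artanh}g-\eta) \tag{2}$$
and is increasing to the right of $\gamma_*$. Let $\gamma^t=f_t(\mathbf d^t)$.

**Lemma 2.** *For all $t\ge1$,*
$$P^t_{\rm LP}\ \ge\ B^t:=\frac1t\sum_{q=1}^tF(\gamma^q)-\frac L{\eta t}. \tag{3}$$

*Proof.* Map example $i$ to $+1$ with probability $(1+u^q_i)/2$ and to $-1$ otherwise. By the data processing inequality,
$$\Delta(\mathbf d^q,\mathbf d^{q-1})\ge\Delta_2(\mathbf u^q\cdot\mathbf d^q,\ \mathbf u^q\cdot\mathbf d^{q-1})\ge\kappa(\gamma^q),$$
because $\mathbf u^q\cdot\mathbf d^q\le\gamma^q$ and $\mathbf u^q\cdot\mathbf d^{q-1}\ge g$. Let $\mathbf d$ attain $P^t_{\rm LP}$, so that $f_q(\mathbf d)\le P^t_{\rm LP}$ for $q\le t$. Summing Lemma 1(a) over $q\le t$ gives $\eta\sum_qF(\gamma^q)\le\eta tP^t_{\rm LP}+L$. □

So far this is the usual regret argument, which would now bound each $F(\gamma^q)$ by the minimum of $F$. Total correction lets us feed (3) back into itself, since the next maximum edge cannot fall below the margin already achieved.

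**Lemma 3.** *If $t\ge2$ and $B^{t-1}\ge\gamma_*$, then*
$$B^t-B^{t-1}\ge\frac{\kappa(B^{t-1})}{\eta t}. \tag{4}$$

*Proof.* We have $\gamma^t\ge P^t_{\rm LP}\ge P^{t-1}_{\rm LP}\ge B^{t-1}\ge\gamma_*$. Hence
$$t(B^t-B^{t-1})=F(\gamma^t)-B^{t-1}\ge F(B^{t-1})-B^{t-1}.\qquad\square$$

Define the constants
$$(E,\ K)=\begin{cases}\Big(\exp\Big(\eta\displaystyle\int_{\gamma_*}^{g-\epsilon}\frac{d\gamma}{\kappa(\gamma)}\Big),\ \ \dfrac E{\kappa(\gamma_*)}\Big)&\text{if }\gamma_*<g-\epsilon,\\[3mm] \Big(1,\ \ \dfrac1{\kappa(\gamma_*)+\eta(\gamma_*-g+\epsilon)}\Big)&\text{otherwise.}\end{cases} \tag{5}$$
In both cases $E\le e^{\eta I}\le e^{2\eta/\epsilon}$.

**Theorem 1.** *For all values of the parameters, $T^*\le K\ln\frac N\nu+2E$.*

*Proof.* Suppose $P^T_{\rm LP}<g-\epsilon$. By Lemma 2, for all $t\le T$,
$$g-\epsilon>B^t\ge\gamma_*+\frac1\eta\Big(\kappa(\gamma_*)-\frac Lt\Big).$$
If $\gamma_*\ge g-\epsilon$, the case $t=T$ gives $T\le KL$.

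Otherwise let $t_0=\lfloor L/\kappa(\gamma_*)\rfloor+1$. We may assume $T>t_0$. For $t_0\le t\le T$ we have $B^t\ge\gamma_*$. Since $\kappa$ is nonincreasing, Lemma 3 gives
$$\eta\int_{B^{t-1}}^{B^t}\frac{d\gamma}{\kappa(\gamma)}\ge\frac1t\qquad(t_0<t\le T).$$
Summing yields $\ln E\ge\ln\frac{T+1}{t_0+1}$, and so $T\le E\,(L/\kappa(\gamma_*)+2)$. □

The second case of (5) is the classical regime of small steps. At the boundary $\gamma_*=g-\epsilon$ we get $K=1/\Delta_2(g-\epsilon,g)\le2/\epsilon^2$, the constant known for multiplicative weights [6]. So the moving anchor works well when $\eta$ is tuned to the order of $\epsilon$. The first case describes what happens when $\eta$ is larger.

The exponential growth requires weights that are extremely small. Bounding the weights from below, a device familiar from tracking algorithms [7], removes it.

**Proposition 2.** *Let $\eta\ge2$, and run Algorithm 1 with the update restricted to $\mathcal D'=(1-\frac\epsilon4)\mathcal D+\frac\epsilon4\mathbf d^0$. Then $P^t_{\rm LP}\ge g-\epsilon$ after $O(\frac\eta{\epsilon^3}\ln\frac{4N}{\epsilon\nu})$ iterations.*

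*Proof.* Let $\delta^t=g-\min_{\mathcal D'}f_t$ and $\delta^0=g+1$. Then $g-P^t_{\rm LP}\le\delta^t+\epsilon/2$. The relative entropy between any two points of $\mathcal D'$ is at most $L'=\ln\frac{4N}{\epsilon\nu}$. So the proof of Lemma 2 can be restarted at any iteration $s$, with $L'$ in place of $L$.

Bound $F(\gamma)$ from below by $\gamma+(g-\gamma)_+^2/(2\eta)$, which is nondecreasing on $[-1,1]$. For $k=\lceil16L'/\epsilon^2\rceil$ and $\delta^s\ge\epsilon/2$ we get
$$\delta^{s+k}\le\delta^s-\frac{(\delta^s)^2}{2\eta}+\frac{L'}{\eta k}\le\delta^s-\frac{(\delta^s)^2}{4\eta}.$$
Until $\delta^t\le\epsilon/2$, every $k$ iterations thus increase $1/\delta^t$ by at least $1/(4\eta)$. This can happen at most $\lceil8\eta/\epsilon\rceil$ times. □

## 5 A Matching Lower Bound

We generalize the example of Section 3 by replacing each example with a group of examples. While a group is in use, the algorithm performs entropy projections inside it and the maximum edge within the group stays constant.

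A *chain* with *level* $\gamma$, *edge* $g'$ and *length* $m\ge0$ on a finite set $S$ consists of positive distributions $\mathbf p^0,\dots,\mathbf p^m$ on $S$, vectors $\mathbf a^1,\dots,\mathbf a^m\in[-1,1]^S$ and multipliers $\alpha_s\in[0,\eta]$ such that, for $1\le s\le m$,
$$\mathbf p^s\propto\mathbf p^{s-1}e^{-\alpha_s\mathbf a^s},\qquad\mathbf a^s\cdot\mathbf p^{s-1}\ge g',\qquad\mathbf a^s\cdot\mathbf p^s=\gamma,\qquad\mathbf a^s\cdot\mathbf p^{s'}\le\gamma\quad(s'>s).$$
Its *size* is $|S|$, its *cost* is $\sum_s\Delta(\mathbf p^s,\mathbf p^{s-1})$, and its *depth* is $\ln(\max_ip^0_i/\min_ip^0_i)$.

**Lemma 4.** *Let $g<g'\le1$, $\xi=(g'-g)/4$ and $\theta\ge0$. For $j=1,\dots,J$, take a chain with edge $g'$, level $\gamma_j$, length $m_j$, size $n_j$, cost $c_j$ and initial distribution $\mathbf p_j$. Put $t_0=0$, $t_j=t_{j-1}+m_j+1$ and $n=\sum_jn_j$. Assume that*

*(i) $-1+\theta/\eta\le\gamma_j\le1$ for all $j$, and $\gamma_J<g-\epsilon$;*

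*(ii) chain $j$ has depth at most $\theta t_{j-1}$;*

*(iii) for $j<J$ and $t_{j-1}<t\le t_j$,*
$$\|\mathbf p_j\|_\infty\sum_{l>j}n_l\,e^{-\eta(\gamma_l-\gamma_j)t}\le\xi\,e^{-c_j-\theta(m_j+1)}.$$

*Then $T^*\ge t_J$ whenever $N/\nu\ge2n/\xi$.*

*Proof.* Replace each point of each chain by $\lceil\nu\rceil$ equally weighted copies. This preserves (i)–(iii). Let $S_1,\dots,S_J$ be the resulting disjoint sets, and let $S_0$ hold the remaining examples. Then $|S_0|\ge(1-\xi)N\ge\nu$. All distributions below treat copies equally and are uniform on $S_0$, so they lie in $\mathcal D$.

On $S_j$ define
$$\mathbf b_j=\theta+\frac1{t_{j-1}}\ln\frac{\mathbf p_j}{\|\mathbf p_j\|_\infty}\qquad(j\ge2).$$
By (ii) its entries lie in $[0,\theta]$, and $\mathbf p_1$ is uniform.

*The hypotheses.* Epoch $j$ consists of iterations $t_{j-1}+1,\dots,t_j$. Every hypothesis of this epoch equals $1$ on $S_0\cup\dots\cup S_{j-1}$ and equals $\gamma_l-\mathbf b_l/\eta$ on $S_l$ for $l>j$. On $S_j$, the first hypothesis is the constant $\gamma_j$. We call it the *floor*. The remaining ones equal the vectors $\mathbf a^1,\dots,\mathbf a^{m_j}$ of chain $j$. By (i), all values lie in $[-1,1]$.

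*The run.* For $t=t_{j-1}+1$ let $\mathbf v^t$ be the floor. For $t=t_{j-1}+1+s$ with $s\ge1$, let $\mathbf v^t$ combine $\mathbf u^t$ and the floor with weights $\alpha_s/\eta$ and $1-\alpha_s/\eta$. Put $W^t=\exp(-\eta\sum_{q\le t}\mathbf v^q)$. On $S_j$ we have
$$W^{t_{j-1}}=e^{(\theta-\eta\gamma_j)t_{j-1}}\,\mathbf p_j/\|\mathbf p_j\|_\infty. \tag{6}$$
Hence for $t=t_{j-1}+1+s$, the restriction of $W^t$ to $S_j$ is proportional to the distribution $\mathbf p^s$ of chain $j$.

The floor dominates all hypotheses of earlier epochs componentwise. The hypotheses received so far in epoch $j$ agree outside $S_j$. Their means under $\mathbf p^s$ are at most $\gamma_j$, with equality for the floor and for $\mathbf u^t$. So both of these have maximum edge under the normalized $W^t$. By Lemma 1(b) and induction, $\mathbf d^t\propto W^t$.

*The guarantee.* The floor iteration multiplies the total weight of $S_j$ by $e^{-\eta\gamma_j}$. Step $s$ of the chain multiplies it by
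$$e^{-\eta\gamma_j}\sum_ip_i^{s-1}e^{-\alpha_s(a_i^s-\gamma_j)}=e^{-\eta\gamma_j-\Delta(\mathbf p^s,\mathbf p^{s-1})},$$
where we used $\mathbf a^s\cdot\mathbf p^s=\gamma_j$. Together with (6), this gives, for $t$ in epoch $j$ and $l>j$,
$$W^t(S_j)\ge\frac{e^{(\theta-\eta\gamma_j)t-c_j-\theta(m_j+1)}}{\|\mathbf p_j\|_\infty},\qquad W^t(S_l)\le|S_l|\,e^{(\theta-\eta\gamma_l)t}.$$
By (iii), $\mathbf d^t$ puts mass at most $\xi$ on $\bigcup_{l>j}S_l$. The same holds for $t=j=0$. So each floor has edge at least $1-2\xi$ when it is returned, and every other hypothesis has edge at least $g'-2\xi$. Both numbers exceed $g$.

Finally, under the last distribution of chain $J$, all $t_J$ hypotheses have edge at most $\gamma_J<g-\epsilon$. □

**Theorem 2.** *For fixed $\eta$, $g$ and $\epsilon$, we have $T^*=(K+o(1))\ln\frac N\nu$ as $N/\nu\to\infty$.*

*Proof.* Theorem 1 is the upper bound. For the lower bound, fix a small $\zeta>0$ and a rational $g'\in(g,1)$ close to $g$. Let $\tilde\kappa$ and $\tilde\gamma_*$ be defined like $\kappa$ and $\gamma_*$, with $g'$ in place of $g$.

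For a suitable integer $Q$, the uniform distribution on $\{1,\dots,Q\}^m$ carries independent signs $x_1,\dots,x_m$ of mean $g'$. For $\tilde\gamma_*\le\gamma<g'$, take $\mathbf a^s=x_s$ and $\alpha_s=\operatorname{artanh}g'-\operatorname{artanh}\gamma\le\eta$. Step $s$ changes the mean of $x_s$ to $\gamma$ and leaves the other signs alone. This is a chain with level $\gamma$, edge $g'$, depth $0$ and cost $m\tilde\kappa(\gamma)$. By copying points, its size can be made any multiple of $Q^m$.

We apply Lemma 4 to such chains with $\theta=0$. Fix a large integer $J_0$ and put $\Lambda=\lceil e^{m(\tilde\kappa(\tilde\gamma_*)+\zeta)}\rceil$.

*Case $\gamma_*<g-\epsilon$.* We may assume $\tilde\gamma_*<g-\epsilon$. For $j\le J_0+1$ let $\gamma_j=\tilde\gamma_*$ and $n_j=Q^m\Lambda^{J_0+1-j}$. For $j>J_0$ let $n_j=Q^m$ and
$$\gamma_{j+1}=\gamma_j+\frac{\tilde\kappa(\gamma_j)+\zeta}{\eta(j-1)}. \tag{7}$$
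Let $J$ be the last index with $\gamma_J<g-\epsilon$. It does not depend on $m$.

The left side of (iii) is at most $Je^{-c_j-\zeta m}$. For $j\le J_0$ this follows from the sizes, and for $j>J_0$ it follows from (7) and $t>(j-1)m$. So (iii) holds for large $m$. We have $t_J\ge Jm$ and $\ln n=m\ln Q+J_0\ln\Lambda+O(1)$. Taking the largest $m$ with $2n/\xi\le N/\nu$ gives
$$\liminf\frac{T^*}L\ge\frac J{\ln Q+J_0(\tilde\kappa(\tilde\gamma_*)+\zeta)}.$$
By (7), $\sum_{J_0<j\le J}\frac1{j-1}$ is a Riemann sum of mesh $O(1/J_0)$. Therefore
$$\ln\frac J{J_0}\to\eta\int_{\tilde\gamma_*}^{g-\epsilon}\frac{d\gamma}{\tilde\kappa(\gamma)+\zeta}\qquad(J_0\to\infty).$$
Let $J_0\to\infty$, and then $\zeta\to0$ and $g'\to g$. The lower bound tends to $K$.

*Case $\gamma_*\ge g-\epsilon$.* Let $J=J_0+1$. Let chain $J$ be a single point, with length $0$ and level $\gamma_J=g-\epsilon-\zeta$. For $j\le J_0$ take
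$$\gamma_j=\tilde\gamma_*,\qquad n_j=Q^m\Lambda^{J-j}\big\lceil e^{\eta(\tilde\gamma_*-\gamma_J)J_0(m+1)}\big\rceil.$$
The left side of (iii) is at most $J/\Lambda$, so (iii) holds for large $m$. Hence
$$\liminf\frac{T^*}L\ge\frac{J_0}{\ln Q+J_0\big(\tilde\kappa(\tilde\gamma_*)+\zeta+\eta(\tilde\gamma_*-\gamma_J)\big)},$$
and the same limits give $K$. □

## 6 The Lower Bound with Few Examples

The chains of the last section have more examples than steps. To treat $\eta=\frac2\epsilon\ln\frac N\nu$ we need far more steps than examples, at nearly the same cost per step. So examples must be reused without violating the constraints of earlier hypotheses.

We run short product chains on exponentially many, almost disjoint, subsets of a small ground set. The overlaps cause small violations. These are absorbed by a counter that gives each hypothesis some slack in all later rounds. We construct the counter first. In the lemma, $D_\tau$ is a vector of negative log-weights and $O_\tau$ is the set that carries almost all of the mass at time $\tau$.

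**Lemma 5.** *Let $k\ge1$ and $M$ be integers and let $1\le\mu\le\lambda\le M-2$. There are a set $Z$ of $kM^2$ cells and, for each $\tau\in\mathbb Z$, a $k$-element set $O_\tau\subset Z$ and a vector $D_\tau\in[0,\mu M^{k+1}]^Z$ such that, with $\boldsymbol\ell_\tau=D_{\tau-1}-D_\tau$:*

*(a) $D_\tau=0$ on $O_\tau$, and the sum of $e^{-D_\tau}$ over all other cells is at most $4ke^{-\mu}$.*

*(b) $-\mu\le\boldsymbol\ell_\tau\le\lambda$ everywhere, and $\boldsymbol\ell_\tau\le\mu$ on $O_\tau$. The pair $(D_\tau,\boldsymbol\ell_\tau)$ equals $(0,\mu)$ at some cell and $(\mu,-\mu)$ at another.*

*(c) If $0\le\tau<\tau'<M^k$, then $\boldsymbol\ell_\tau=\lambda$ at some cell of $O_{\tau'}$.*

*Proof.* The cells are pairs $(i,c)$ with $0\le i<k$ and $c$ a residue modulo $M^2$. Such a cell is *on* at time $\tau$ if $\lfloor\tau/M^i\rfloor\equiv c$. Let $O_\tau$ be the set of cells that are on, and put $D_\tau=0$ there. For any other cell, let $\tau^-<\tau<\tau^+$ be the nearest times at which it is on, and put
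$$D_\tau=\min\{\mu(\tau-\tau^-),\ \ \mu+\lambda(\tau^+-\tau-1)\}. \tag{8}$$
Thus a cell loses weight slowly after use and regains it quickly before its next use. The first term is at most $\mu M^{k+1}$.

(a) We have $D_\tau\ge\mu\min(\tau-\tau^-,\tau^+-\tau)$. For fixed $i$, different cells have different $\tau^-$ and different $\tau^+$. So each $i$ contributes at most $2\sum_{l\ge1}e^{-\mu l}\le4e^{-\mu}$.

(b) A cell that stays on has $\boldsymbol\ell_\tau=0$. One that switches on has $\boldsymbol\ell_\tau=\mu$. One that switches off has $D_\tau=\mu$ and $\boldsymbol\ell_\tau=-\mu$. Both kinds of switch occur for $i=0$ at every time. For a cell that stays off, the bounds follow from the two slopes in (8).

(c) Let $i<k$ be the largest index with $\lfloor\tau/M^i\rfloor\ne\lfloor\tau'/M^i\rfloor$, and consider the cell $(i,c)$ that is on at $\tau'$. It switches on at a time $\tau^+$ with $0<\tau^+-\tau<M^{i+1}$. Before that, it was last on at $\tau^-=\tau^+-(M^2-1)M^i-1$. At time $\tau-1$, the first term of (8) is at least $\mu+\mu(M^2-M-1)M^i$, and the second is at most $\mu+\lambda M^{i+1}$. Since $\lambda\le M-2$, the second term attains the minimum at time $\tau-1$, and hence also at time $\tau$. □

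Fix $\theta>0$ with $g+3\theta<1$ and $-1+2\theta<g-\epsilon$. Put
$$r=1-\theta,\qquad\bar g=g+2\theta,\qquad\kappa_\theta(\gamma)=\Delta_2(\gamma/r,\ \bar g/r).$$
In the next lemma, asymptotic notation refers to $\eta\to\infty$, with constants that depend only on $g$, $\epsilon$ and $\theta$.

**Lemma 6.** *There is a constant $C$ such that the following holds for all large $\eta$. For every $\gamma\in[-1+2\theta,\ g-\epsilon]$ and every integer $1\le m\le e^{\eta/\theta}$, there is a chain with level $\gamma$, edge $g+\theta$ and length $m$ that has size at most $\eta^C$, depth at most $\eta^Cm$ and cost at most $(\kappa_\theta(\gamma)+\theta)m$.*

*Proof.* Let $\pi$ and $\pi'$ be the distributions on $\{-r,r\}$ with means $\bar g$ and $\gamma$. Writing $\bar\kappa=\kappa_\theta(\gamma)$, we have $\pi'(x)=\pi(x)e^{\bar\kappa-\alpha(x-\gamma)}$ for some $\alpha>0$. Both $\alpha$ and $\bar\kappa$ lie between positive constants. Set
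$$\mu=2\ln\eta,\quad R=\lceil20\mu/\theta\rceil,\quad H=8\mu+R\bar\kappa,\quad\lambda=\theta\eta/4,\quad\beta=\eta^{-4},\quad b=\lceil2/\theta\rceil.$$
Let $M=\lceil\eta^c\rceil$ and let $k$ be the least integer with $M^k>m$. Then $k\le1+\eta/(\theta c\ln\eta)\le\eta$. Since $H=O(\ln\eta)$, a large enough constant $c\ge2$ ensures $\lambda/k\ge2H$.

The chain visits the states $(\tau,s)$, with *round* $\tau\ge0$ and $0\le s\le R$, in lexicographic order. It starts at $(0,0)$ and stops after $m$ steps, so $\tau<M^k$ throughout. The distribution in state $(\tau,s)$ is a product $\mathbf z_{\tau,s}\otimes\boldsymbol\sigma_{\tau,s}$.

*The first factor.* With the counter of Lemma 5, let
$$\mathbf z_{\tau,s}\propto\exp\big(-D_\tau-(R-s)\beta\boldsymbol\ell_\tau\big).$$
We have $e^{-\mu}=\eta^{-2}$ and $R\beta\lambda\le\eta^{-2}$. By Lemma 5(a), the normalizer is $(1+o(1))k$, and $\mathbf z_{\tau,s}$ is within $O(\eta^{-2})$ in total variation of the uniform distribution on $O_\tau$. By parts (b) and (c), for $\tau'>\tau$,
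$$\boldsymbol\ell_\tau\cdot(\mathbf z_{\tau',s'}-\mathbf z_{\tau,s})\ge\frac\lambda k-2\mu-o(1)\ge\frac32H. \tag{9}$$

Within a round, $\mathbf z_{\tau,s}$ moves along an exponential family. Treating $s$ as real, the derivative of $\boldsymbol\ell_\tau\cdot\mathbf z_{\tau,s}$ is $\beta$ times the variance of $\boldsymbol\ell_\tau$. The two cells in Lemma 5(b) each have mass at least $\eta^{-2}/(2k)$, so this variance is at least $\mu^2\eta^{-2}/(2k)\ge\eta^{-3}$. Hence for $s'>s$,
$$\boldsymbol\ell_\tau\cdot(\mathbf z_{\tau,s'}-\mathbf z_{\tau,s})\ge\eta^{-7}. \tag{10}$$

*The second factor.* We use the polynomial designs of [12]. Take a prime $Q\in[\eta^7,3\eta^7]$ and distinct polynomials $\psi_\tau$, $-b\le\tau\le m$, of degree at most $\eta$ over $\mathbb F_Q$. There are at least $Q^\eta$ such polynomials, which is enough. In $Y=\mathbb Z_{b+2}\times\mathbb F_Q^2$ define
$$A_\tau=\{(\tau\bmod(b+2),\ w,\ \psi_\tau(w)):w\in\mathbb F_Q\}.$$
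Any $b+2$ consecutive sets are disjoint, and any two sets share at most an $\eta^{-6}$ fraction of their points.

On $Y\times\{-r,r\}^R$ let $\boldsymbol\sigma_{\tau,s}(y,x)\propto\pi^{\otimes R}(x)\,e^{G_{\tau,s}(y,x)}$, where
$$G_{\tau,s}(y,x)=\begin{cases}H-\alpha\sum_{l\le s}(x_l-\gamma)&y\in A_\tau,\\-\eta(\bar g-\gamma)(b+1-j)/b&y\in A_{\tau-j},\ 1\le j\le b,\\0&\text{otherwise.}\end{cases}$$
Given $y\in A_\tau$, the coordinates $x_1,\dots,x_s$ have law $\pi'$ and the others have law $\pi$. After summing over $x$, each $y\in A_\tau$ has unnormalized weight $e^{H-s\bar\kappa}\ge\eta^{16}$, and every other $y$ has weight at most $1$. So the normalizer is $(1+o(1))Qe^{H-s\bar\kappa}$, and
$$\boldsymbol\sigma_{\tau,s}(A_\tau)=1-O(\eta^{-9}),\qquad\boldsymbol\sigma_{\tau,s}(A_{\tau'})=O(\eta^{-6})\quad(\tau'\ne\tau). \tag{11}$$

*The vectors of the chain.* Each step adds some vector $\boldsymbol\varphi$ to the unnormalized log-weights and leads to a distribution $\mathbf p$. Given a multiplier $\alpha'>0$, we define
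$$\mathbf a=\gamma-(\boldsymbol\varphi-\boldsymbol\varphi\cdot\mathbf p)/\alpha'.$$
The update rule of a chain and the equality $\mathbf a\cdot\mathbf p=\gamma$ then hold automatically. It remains to check that $\mathbf a$ has range $[-1,1]$, that its mean under the preceding distribution is at least $g+\theta$, and that
$$\boldsymbol\varphi\cdot(\mathbf p'-\mathbf p)\ge0\quad\text{for every later distribution }\mathbf p'. \tag{12}$$

*Steps within a round.* From $(\tau,s-1)$ to $(\tau,s)$ we have
$$\boldsymbol\varphi=\beta\boldsymbol\ell_\tau-\alpha\mathbf 1_{A_\tau}(x_s-\gamma),$$
and we take $\alpha'=\alpha\le\eta$. The second term has mean zero under $\mathbf p$, so $\mathbf a=\gamma+\mathbf 1_{A_\tau}(x_s-\gamma)+o(1)$. This lies in $[-1,1]$ and has mean $\bar g-o(1)$ before the step.

Later in the same round the second term still has mean exactly zero, and (12) follows from (10). In later rounds the second term has mean $O(\eta^{-6})$ by (11), while the first contributes at least $\eta^{-4}$ to (12) by (9).

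*Steps between rounds.* From $(\tau-1,R)$ to $(\tau,0)$ we have
$$\boldsymbol\varphi=(1-R\beta)\boldsymbol\ell_\tau+\Gamma,\qquad\Gamma=G_{\tau,0}-G_{\tau-1,R},$$
and we take $\alpha'=\eta$. The function $\Gamma$ equals

- $H$ on $A_\tau$,
- $-\eta(\bar g-\gamma)+O(\ln\eta)$ on $A_{\tau-1}$,
- $\eta(\bar g-\gamma)/b\in[0,\theta\eta]$ on $A_{\tau-2},\dots,A_{\tau-b-1}$,
- $0$ elsewhere.

By (11), its mean is $H+O(\eta^{-8})$ throughout round $\tau$. Since $|\boldsymbol\ell_\tau|\le\theta\eta/4$, the vector $\mathbf a$ differs from $\gamma-\Gamma/\eta$ by at most $\theta/2+o(1)$. Its entries therefore lie between $\gamma-\frac32\theta-o(1)>-1$ and $\bar g+\frac12\theta+o(1)<1$. The preceding distribution is concentrated on $A_{\tau-1}$, so the mean of $\mathbf a$ under it is at least $\bar g-\theta/2-o(1)\ge g+\theta$.

For (12) within round $\tau$, the mean of $\Gamma$ changes by $O(\eta^{-8})$, which is outweighed by (10). In later rounds the mean of $\Gamma$ is at least $-O(\eta^{-5})$, because $\Gamma\ge0$ outside $A_{\tau-1}$. So it falls by at most $H+o(1)$, which is outweighed by (9).

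*Cost, size and depth.* The cost of a step is $\boldsymbol\varphi\cdot\mathbf p$ minus the increase in the log-normalizer, and it adds over the two factors.

A step within a round costs at most $2\beta\lambda=o(1)$ in the first factor. In the second it costs $-\ln(1-\omega+\omega e^{-\bar\kappa})\le\bar\kappa$, where $\omega$ is the mass of $A_\tau$ before the step. A step between rounds costs at most $\mu+o(1)$ in the first factor and $H-R\bar\kappa+o(1)=8\mu+o(1)$ in the second. At most $m/R$ steps are of the latter kind. The total cost is thus at most
$$m(\bar\kappa+o(1))+10\mu m/R\le(\bar\kappa+\theta)m.$$

The size is $kM^2(b+2)Q^22^R=\eta^{O(1)}$. The depth is at most $\mu M^{k+1}+O(\eta)\le\eta^{O(1)}m$, since $M^{k-1}\le m$. □

**Theorem 3.** *For all $g$, $\epsilon$ and $\zeta>0$ there is a constant $C'$ such that*
$$T^*\ge e^{(1-\zeta)\eta I}\qquad\text{whenever }\eta\ge C'\text{ and }N/\nu\ge\eta^{C'}.$$

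*Proof.* By bounded convergence,
$$I_\theta:=\int_{-1+2\theta}^{g-\epsilon}\frac{d\gamma}{\kappa_\theta(\gamma)+3\theta}\to I\qquad(\theta\to0).$$
Fix $\theta$ with $I_\theta>(1-\zeta)I$, and let $C$ be the constant of Lemma 6. We apply Lemma 4 with this $\theta$ and $g'=g+\theta$.

The first $J_0=\lceil\eta^{C+2}\rceil$ chains are single points of length $0$. Their levels are $\gamma_1=-1+\theta$ and $\gamma_{j+1}=\gamma_j+1/(j\sqrt\eta)$ for $j<J_0$, so $\gamma_{J_0}=-1+\theta+o(1)$. Next put $\gamma_{J_0+1}=-1+2\theta$, and for $j>J_0$ put
$$m_j=\Big\lfloor\frac{t_{j-1}}{\eta^{C+1}}\Big\rfloor,\qquad\gamma_{j+1}=\gamma_j+\frac{\kappa_\theta(\gamma_j)+3\theta}\eta\cdot\frac{m_j+1}{t_{j-1}}.$$
Let $J$ be the last index with $\gamma_J<g-\epsilon$. For $j>J_0$ the increments of the level are $\Theta(\eta^{-C-2})$. Hence $J=\eta^{O(1)}$, and
$$\ln\frac{t_J}{t_{J_0}}=\sum_{J_0<j\le J}\ln\Big(1+\frac{m_j+1}{t_{j-1}}\Big)=(1+o(1))\,\eta\sum_{J_0<j\le J}\frac{\gamma_{j+1}-\gamma_j}{\kappa_\theta(\gamma_j)+3\theta}=(1+o(1))\,\eta I_\theta.$$
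Since $I_\theta\le\frac2{3\theta}$, all $m_j$ are at most $e^{\eta/\theta}$ for large $\eta$. So Lemma 6 supplies the chains with $j>J_0$, and the total size is $n=\eta^{O(1)}$.

Condition (i) is clear. Condition (ii) holds because single points have depth $0$ and $\eta^Cm_j\le t_{j-1}/\eta$. The levels increase, so (iii) follows from
$$\eta(\gamma_{j+1}-\gamma_j)(t_{j-1}+1)\ge c_j+\theta(m_j+1)+\ln(n/\xi).$$
For $j\le J_0$, the left side is at least $\sqrt\eta$ and the right side is $O(\ln\eta)$. For $j>J_0$, the left side is at least $c_j+2\theta(m_j+1)$, and $\theta(m_j+1)\ge\theta\eta\ge\ln(n/\xi)$. Thus $T^*\ge t_J\ge e^{(1-\zeta)\eta I}$ for large $\eta$ and $N/\nu\ge2n/\xi$. □

**Corollary 1.** *Fix $g$ and $\epsilon$, and let $\eta=\frac2\epsilon\ln\frac N\nu$. As $N/\nu\to\infty$,*
$$T^*=(N/\nu)^{2I/\epsilon+o(1)}.$$

*Proof.* For large $\eta$ we have $\gamma_*<g-\epsilon$, so Theorem 1 gives $T^*\le(2L/\epsilon^2+2)e^{\eta I}$. The ratio $N/\nu=e^{\epsilon\eta/2}$ eventually exceeds every power of $\eta$, so Theorem 3 applies for every $\zeta>0$. □

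## 7 Conclusion

The fixed anchor is essential to the iteration bound of Entropy Regularized LPBoost. With it, the number of iterations grows at most linearly in $\eta$. With a moving anchor the bias disappears and every $\eta$ gives convergence, but a step size well above $\epsilon$ costs a factor exponential in $\eta/\epsilon$. The recurrence (4) describes this cost exactly.

Theorems 2 and 3 use the full freedom of the model in [15]: the hypotheses are real-valued and the oracle promises only edge $g$. For the maximum edge oracle we have proved only the linear lower bound of Proposition 1. We do not know whether the exponent $\eta I$ remains sharp for that oracle, or for $\pm1$-valued hypotheses.
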